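# Generalized Jensen Inequalities and the Moment Problem: When Moments Certify the Stability of Systems with Infinite Distributed Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial auxiliary functions reduce the conservativeness of the Jensen inequality over infinite horizons. We determine when they remove it. For linear systems whose delay is distributed according to a probability measure $\mu$ with finite moments, we derive linear matrix inequalities (LMIs) of order $N$ that involve only the first $2N+1$ moments. We prove that they certify every stable system at some order if and only if the tail measure $\mu((r,\infty))\,dr$ is determined by its moments. For a lognormal delay they fail at every order on an explicit stable system, whereas exponential auxiliary functions are exact for every $\mu$ of finite variance. Under a regularity condition on the density, the polynomial LMIs are optimal among all tests that use only moments, up to constant factors in the number of moments, the coefficient bound and the stability margin. For densities decaying as $\exp(-\Theta(\tau^\beta))$, we find how the number of moments needed grows as the margin tends to zero. It is polylogarithmic in the inverse margin for $\beta>1/2$, polynomial for $\beta=1/2$, and eventually infinite for $\beta<1/2$.

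## 1 Introduction

Distributed delays over infinite horizons appear in models of traffic flow, communication networks and population dynamics. The basic linear model is
$$\dot x(t)=Ax(t)+A_1\int_0^\infty x(t-\tau)\,d\mu(\tau),\tag{1}$$
where $A,A_1\in\mathbb R^{n\times n}$ and $\mu$ is a probability measure on $(0,\infty)$ with moments $m_k=\int\tau^kd\mu$. Its analysis by Lyapunov–Krasovskii functionals (LKFs) rests on the Jensen inequality of Solomon and Fridman [19]: for $H\succ0$,
$$\int_0^\infty\!\!\int_0^\tau\varphi^T(\theta)H\varphi(\theta)\,d\theta\,d\mu(\tau)\ge m_1^{-1}z_0^THz_0,\qquad z_0=\int_0^\infty\!\!\int_0^\tau\varphi(\theta)\,d\theta\,d\mu(\tau).\tag{2}$$
Liu, Fridman, Johansson and Xia [12] added to (2) a term generated by an auxiliary function. With a polynomial of degree one they enlarged the certified stability region for gamma-distributed delays. Laguerre polynomials of arbitrary degree were used in [13], and general weighted inequalities of Bessel type are given in [8]. The resulting stability conditions are sufficient ones.

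For one constant delay, the Bessel–Legendre LMIs of Seuret and Gouaisbaut [18] are also necessary at a large enough order, as shown by Bajodek, Seuret and Gouaisbaut [3]. That proof uses polynomial approximation on a compact interval. On a half-line such approximation can fail, which leads to the following question.

**Question 1.** *For which delay distributions does the conservativeness disappear as the degree of the auxiliary polynomials grows?*

The coefficients of polynomial Jensen inequalities are moments of $\mu$. This is attractive because moments are often all that is known about a delay. Stability conditions in terms of a few moments were obtained for scalar equations in [5], [6]. Campbell and Jessop [7] approximated stability boundaries from up to three moments and observed that the approximations improve with their number.

**Question 2.** *How many moments are needed to certify a given stability margin? Can some other method do with fewer than the Jensen inequalities?*

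We answer both questions for a sequence of LMIs whose $N$th member depends only on $m_1,\dots,m_{2N+1}$. Call such a sequence *exact* if every stable system (1) satisfies one of its members. When all moments are finite, the results are as follows.

* The LMIs are exact if and only if the moment problem for $\mu((r,\infty))\,dr$ is determinate (Theorem 2). No density or exponential moment is assumed, and neither $A$ nor $A+A_1$ has to be Hurwitz.
* If the density satisfies the regularity condition (21), no test based on moments does better, up to constant factors (Theorem 4).
* For tails of Weibull type, the order of the LMIs and the number of moments needed by any test obey the same growth law, with a threshold at the shape parameter $1/2$ (Theorem 5).

The failure in the indeterminate case is caused by the polynomials. With exponential auxiliary functions, the same LKF is exact whenever $m_2<\infty$ (Theorem 3).

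Several tools come from elsewhere. Finite-dimensional models attached to Bessel inequalities, and frequency bounds on their remainders, are known for a constant delay [2]. We use two theorems of M. Riesz on the moment problem, and Bang's method [4] for quasi-analytic functions. Related estimates in weighted polynomial approximation can be found in [10], [14].

Section 2 presents the inequalities, and Section 3 the LMIs with criteria for their feasibility. Questions 1 and 2 are treated in Sections 4 and 5. Section 6 concludes.

**Notations.** The superscripts $T$ and $*$ denote the transpose and the conjugate transpose, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the spectral norm, and $\otimes$ the Kronecker product. We write $P\succ0$ ($P\succeq0$) for a real symmetric positive definite (semidefinite) matrix, and $u\asymp v$ if $u/v$ stays between two positive constants. We put
$$\hat\mu(s)=\int e^{-s\tau}d\mu(\tau),\qquad \Delta(s)=sI-A-\hat\mu(s)A_1 .$$
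System (1) is called *stable* if $\det\Delta(s)\ne0$ for $\operatorname{Re}s\ge0$. This is equivalent to asymptotic stability for bounded continuous initial functions [9, Ch. 3]. A stable system, of any dimension, belongs to the class $\Sigma(a,\delta)$ if
$$\|A\|+\|A_1\|\le a,\qquad \|\Delta(s)^{-1}\|\le1/\delta\quad\text{for }\operatorname{Re}s\ge0 .$$
We call $\delta$ the *margin*. Every stable system lies in some $\Sigma(a,\delta)$.

## 2 Jensen inequalities in the residual delay

### 2.1 Inequalities of arbitrary order

At time $t$, a value $x(t-\tau+r)$ that is subject to the delay $\tau$ has a residual delay $r\in(0,\tau)$. We take the auxiliary functions to be functions of $r$. The corresponding integrals then satisfy a closed set of differential equations for every $\mu$.

Write $\iint$ for $\int_0^\infty\int_0^\tau(\cdot)\,dr\,d\mu(\tau)$, and let
$$K(r)=\mu((r,\infty)),\qquad \|q\|_K^2=\int_0^\infty|q|^2K\,dr .$$
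By Fubini's theorem,
$$\iint h(r)=\int_0^\infty hK\,dr,\qquad \int_0^\infty h'K\,dr=\int h\,d\mu-h(0).\tag{3}$$
For $N\ge1$ let $g_0=1$, and for $k=1,\dots,N$ choose either
$$\text{(P)}\quad g_k(r)=r^k\qquad\text{or}\qquad\text{(E)}\quad g_k(r)=1-e^{-kr}.$$
We assume $m_{2N+1}<\infty$ in case (P) and $m_2<\infty$ in case (E). Sections 2, 3.1 and 3.2 apply to both cases.

The complex span $\mathcal U_N$ of $g_0,\dots,g_N$ is invariant under differentiation, which has only real eigenvalues on it. Also $g_k(0)=0$ for $k\ge1$. Define
$$\Gamma=\Big[\int_0^\infty g_jg_kK\,dr\Big]_{j,k=0}^N,\qquad \tilde\Gamma=\Big[\int_0^\infty\frac{g_jg_k}{r}K\,dr\Big]_{j,k=1}^N,\qquad \bar g_k=\int g_k\,d\mu .$$
Both matrices are positive definite, since $K>0$ near the origin. In case (P),
$$\Gamma_{jk}=\frac{m_{j+k+1}}{j+k+1},\qquad\tilde\Gamma_{jk}=\frac{m_{j+k}}{j+k},\qquad\bar g_k=m_k.\tag{4}$$
For $z=\operatorname{col}\{z_0,\dots,z_N\}$ with $z_k\in\mathbb C^n$, put
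$$\tilde z=\operatorname{col}\{z_1,\dots,z_N\},\qquad |z|_\Gamma^2=z^*(\Gamma^{-1}\otimes I)z,\qquad z\Big[\sum q_kg_k\Big]=\sum q_kz_k .$$
For $n=1$, $|z|_\Gamma$ is the norm of the functional $q\mapsto z[q]$ on $(\mathcal U_N,\|\cdot\|_K)$.

**Theorem 1.** *Let $H\succ0$, let $\varphi:[0,\infty)\to\mathbb C^n$ be bounded and measurable, and let $z_k=\iint g_k(r)\varphi(\tau-r)$. Then*
$$\iint\varphi^*(\tau-r)H\varphi(\tau-r)\ge z^*(\Gamma^{-1}\otimes H)z,\tag{5}$$
$$\iint r\,\varphi^*(\tau-r)H\varphi(\tau-r)\ge\tilde z^*(\tilde\Gamma^{-1}\otimes H)\tilde z.\tag{6}$$

**Proof.** Let $f=\varphi(\tau-r)-\sum_{k\ge0}g_k(r)\Theta_k$ with $\Theta=(\Gamma^{-1}\otimes I)z$. Expanding $\iint f^*Hf\ge0$ and using (3) gives (5). For (6), expand $\iint rf^*Hf\ge0$ with $f=\varphi(\tau-r)-r^{-1}\sum_{k\ge1}g_k(r)\Theta_k$ and $\Theta=(\tilde\Gamma^{-1}\otimes I)\tilde z$. ∎

**Remark 1.** The proof is the usual completion of squares, as in [12]. Keeping only $g_0$ in (5) gives (2). For a constant delay and the choice (P), (5) is the Bessel–Legendre inequality of [18].

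### 2.2 Accuracy on harmonic signals

The accuracy of (5) at the frequency $\omega$ will be measured by
$$\rho_N(\omega)=\min_{p\in\mathcal U_N,\ p(0)=1}\|p'+i\omega p\|_K,\qquad \rho_N^\infty=\min_{p\in\mathcal U_N,\ p(0)=1}\|p\|_K=\big((\Gamma^{-1})_{00}\big)^{-1/2}.$$
Both quantities are nonincreasing in $N$. Taking $p=1$ gives $\rho_N(\omega)\le\sqrt{m_1}\,|\omega|$.

**Lemma 1.** *Let $\omega\neq0$. There are $\alpha,\chi\in\mathbb C^{N+1}$ such that, for all $x,y\in\mathbb C^n$, the equations*
$$z_0=x-y,\qquad i\omega z_k=i\omega\bar g_kx-z[g_k'],\quad k=1,\dots,N,\tag{7}$$
*have the unique solution $z=\alpha\otimes x+\chi\otimes(y-\hat\mu(i\omega)x)$. They satisfy*
$$|\chi|_\Gamma=|\omega|/\rho_N(\omega),\qquad|\alpha|_\Gamma\le\kappa(\omega)\sqrt{m_1}\,|\omega|,\tag{8}$$
*where $\kappa(\omega)\le1$ does not depend on $N$, and $\kappa(\omega)<1$ if $|\hat\mu(i\omega)|<1$. In particular,*
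$$|z|_\Gamma\le\sqrt{m_1}\,|\omega||x|\quad\Longrightarrow\quad|y-\hat\mu(i\omega)x|\le2\sqrt{m_1}\,\rho_N(\omega)|x|.\tag{9}$$
*Moreover, $\rho_N$ is continuous on $\mathbb R$, and $\rho_N(\omega)/|\omega|\to\rho_N^\infty$ as $|\omega|\to\infty$.*

**Proof.** Equations (7) are equivalent to
$$z[p'+i\omega p]=i\omega\Big(x\int p\,d\mu-p(0)y\Big)\quad\text{for all }p\in\mathcal U_N .$$
The map $p\mapsto p'+i\omega p$ is a bijection of $\mathcal U_N$, so there is exactly one solution. Let $\alpha$ and $\chi$ be the scalar solutions for $(x,y)=(1,\hat\mu(i\omega))$ and $(x,y)=(0,1)$. The relation $\chi[p'+i\omega p]=-i\omega p(0)$ gives the first part of (8).

Substituting $q=p'+i\omega p$ shows that
$$\alpha[q]=i\omega\iint q(r)e^{-i\omega(\tau-r)}=i\omega\int_0^\infty q(r)e^{i\omega r}\psi(r)\,dr,\qquad\psi(r)=\int_{(r,\infty)}e^{-i\omega\tau}d\mu .$$
The Cauchy–Schwarz inequality gives the second part of (8) with $\kappa^2=m_1^{-1}\int_{K>0}|\psi|^2K^{-1}dr$. We have $|\psi|\le K$, $\int K\,dr=m_1$, and $\psi(r)/K(r)\to\hat\mu(i\omega)$ as $r\to0$. This proves the claims about $\kappa$. The triangle inequality gives (9).

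Finally, by (7), $\chi$ is continuous in $\omega\ne0$ and tends to $\operatorname{col}\{-1,0,\dots,0\}$ as $|\omega|\to\infty$. Together with (8) and $\rho_N(\omega)\le\sqrt{m_1}|\omega|$, this proves the last assertion. ∎

Thus (5) confines the frequency response of the delay to a disc whose size is governed by $\rho_N(\omega)$.

## 3 Stability analysis of systems with general distributed delays

### 3.1 Stability conditions

Introduce
$$y(t)=\int x(t-\tau)\,d\mu(\tau),\qquad z_k(t)=\iint g_k(r)\dot x(t-\tau+r).$$
Then $z_0=x-y$ and $\dot z_k=\bar g_k\dot x-z[g_k']$ for $k\ge1$. In case (P) this is the chain of integrators $\dot z_k=m_k\dot x-kz_{k-1}$.

With $\eta=\operatorname{col}\{x,\tilde z\}$, consider an augmented LKF of the type used in [12], [19]:
$$V(t)=\eta^*W\eta+\iint(x^*Gx)(t-\tau+r)+\iint r\,(\dot x^*H\dot x)(t-\tau+r).$$
Let $\xi=\operatorname{col}\{x,z\}$, and define real matrices by
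$$F_x\xi=x,\quad F_y\xi=x-z_0,\quad F_z\xi=z,\quad F_1\xi=\eta,\quad F=AF_x+A_1F_y,$$
$$F_0\xi=\operatorname{col}\{F\xi,\ \bar g_1F\xi-z[g_1'],\ \dots,\ \bar g_NF\xi-z[g_N']\}.$$

**Proposition 1.** *If there exist $W=W^T$, $G\succeq0$ and $H\succ0$ such that*
$$W+\operatorname{diag}\{0,\tilde\Gamma^{-1}\otimes H\}\succ0,\tag{10}$$
$$\Xi=F_1^TWF_0+F_0^TWF_1+F_x^TGF_x-F_y^TGF_y+m_1F^THF-F_z^T(\Gamma^{-1}\otimes H)F_z\prec0,\tag{11}$$
*then system (1) is stable. In case (P) it remains stable if $\mu$ is replaced by any probability measure on $[0,\infty)$ with the same $m_1,\dots,m_{2N+1}$.*

**Proof.** Suppose that $\Delta(s)v=0$ with $v\ne0$ and $\operatorname{Re}s\ge0$. The solution $x(t)=e^{st}v$ and its derivatives are bounded in the past, so all integrals converge and $V(t)=e^{2t\operatorname{Re}s}V(0)$. By (6) and (10), $V(0)>0$, and hence $\dot V(0)\ge0$. On the other hand,
$$\dot V=2\operatorname{Re}\eta^*W\dot\eta+x^*Gx-\int(x^*Gx)(t-\tau)\,d\mu+m_1\dot x^*H\dot x-\iint(\dot x^*H\dot x)(t-\tau+r).$$
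The single integral is at least $y^*Gy$ by the Jensen inequality. Applying (5), we obtain $\dot V\le\xi^*\Xi\xi<0$, a contradiction.

This argument and Theorem 1 remain valid if $\mu$ has an atom at the origin. The last assertion therefore follows from (4). ∎

We refer to (10), (11) as *the LMIs of order $N$*.

### 3.2 Feasibility at a given order

**Proposition 2.** *Let system (1) be stable and let*
$$2\sqrt{m_1}\,\rho_N(\omega)\,\|\Delta(i\omega)^{-1}A_1\|<1\quad\text{for all }\omega\ne0.\tag{12}$$
*Then the LMIs of order $N$ are feasible with $G=0$ and $H=I$.*

**Proof.** The Kalman–Yakubovich–Popov (KYP) lemma will give (11). To obtain (10) as well, we first construct a finite-dimensional model of the delay whose storage function is the right-hand side of (6).

*Step 1: a dissipative filter.* Given $\tilde z$, let
$$\Theta=(\tilde\Gamma^{-1}\otimes I)\tilde z,\qquad Q(r)=r^{-1}\sum_{k\ge1}g_k(r)\Theta_k,\qquad\Lambda\tilde z=\int_0^\infty QK\,dr .$$
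Consider the filter with input $u$,
$$\dot z_k=\bar g_ku-z[g_k'],\quad k=1,\dots,N,\qquad z_0=\Lambda\tilde z.\tag{13}$$
Here $z[q]=\int qQK\,dr$ for every $q\in\mathcal U_N$, so $|z|_\Gamma\le\|Q\|_K$ by Bessel's inequality. For $S=\tilde z^*(\tilde\Gamma^{-1}\otimes I)\tilde z$ we find
$$\dot S=2\operatorname{Re}\sum_{k\ge1}\Theta_k^*\dot z_k=2\operatorname{Re}\int\tau Q^*(\tau)u\,d\mu-2\operatorname{Re}\int_0^\infty(rQ^*)'QK\,dr .$$
Since $2\operatorname{Re}(rQ^*)'Q=|Q|^2+(r|Q|^2)'$, identity (3) yields
$$\dot S=m_1|u|^2-\int\tau|u-Q(\tau)|^2d\mu-\|Q\|_K^2\le m_1|u|^2-|z|_\Gamma^2.\tag{14}$$
Taking $u=0$ shows that the state matrix of (13) is Hurwitz.

The transfer function from $u$ to $z_0$ has the form $h(s)I$ with $h$ strictly proper. Put $\hat\mu_N(s)=1-sh(s)$. For $\omega\neq0$, the steady response to $u=i\omega xe^{i\omega t}$ satisfies (7) with $y=\hat\mu_N(i\omega)x$, and $S$ is constant along it. By (14) and (9),
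$$|\hat\mu_N(i\omega)-\hat\mu(i\omega)|\le2\sqrt{m_1}\,\rho_N(\omega).\tag{15}$$
This also holds at $\omega=0$, where both functions equal one.

*Step 2: stability of the model.* Use $\eta$ and $w=z_0-\Lambda\tilde z$ as coordinates of $\xi$, and write $F_0\xi=\mathcal A\eta+\mathcal Bw$. The system $\dot\eta=\mathcal A\eta$ consists of $\dot x=F\xi$ and the filter (13) with $u=\dot x$.

Suppose that $\mathcal A$ has an eigenvalue $s$ with $\operatorname{Re}s\ge0$. Since the filter is stable, the eigenvector has $x\ne0$ and $sx=Ax+\hat\mu_N(s)A_1x$. Thus
$$x=M(s)x,\qquad M(s)=\big(\hat\mu_N(s)-\hat\mu(s)\big)\Delta(s)^{-1}A_1 .$$
The function $M$ is analytic in the open right half-plane, continuous on its closure, and vanishes at infinity. By (12) and (15), $\|M\|<1$ on the imaginary axis. The maximum principle gives $\|M(s)\|<1$, a contradiction. Hence $\mathcal A$ is Hurwitz.

*Step 3: inequality (11).* Let $\sigma(\xi)=m_1|F\xi|^2-|z|_\Gamma^2$. We apply the strict KYP lemma [15] to $(\mathcal A,\mathcal B)$; it requires no controllability. It states that (11), with $G=0$ and $H=I$, has a solution $W=W^T$ provided that $\sigma(\xi)<0$ for every complex $\xi\ne0$ satisfying either $F_0\xi=i\omega F_1\xi$ for some $\omega\in\mathbb R$, or $F_1\xi=0$. Suppose that $\sigma(\xi)\ge0$. We show that $\xi=0$ in each case.

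* If $\omega\ne0$, then $F\xi=i\omega x$, and (7) holds with $y=x-z_0$. Therefore $x=\Delta(i\omega)^{-1}A_1(y-\hat\mu(i\omega)x)$. Now (9) and (12) force $x=0$, and then $z=0$.
* If $\omega=0$, then $F\xi=0$. Hence $z=0$ and $(A+A_1)x=0$, so $x=0$.
* If $F_1\xi=0$, then $\sigma(\xi)=m_1|A_1z_0|^2-|z_0|^2/(\rho_N^\infty)^2$. Letting $\omega\to\infty$ in (12) gives $2\sqrt{m_1}\rho_N^\infty\|A_1\|\le1$. Hence $z_0=0$.

*Step 4: inequality (10).* Along $\dot\eta=\mathcal A\eta$, (14) gives $\frac d{dt}(\eta^TW\eta+S)\le\xi^T\Xi\xi<0$ for $\eta\ne0$. Since $\mathcal A$ is Hurwitz, the quadratic form $\eta^TW\eta+S$ is positive definite. This is (10). ∎

**Corollary 1.** *The LMIs of order $N$ are feasible for every system in $\Sigma(a,\delta)$ if*
$$\max_{|\omega|\le2a}\rho_N(\omega)<\frac{\delta}{2a\sqrt{m_1}},\qquad\sup_{|\omega|\ge2a}\frac{\rho_N(\omega)}{|\omega|}<\frac1{4a\sqrt{m_1}}.\tag{16}$$
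*Both inequalities hold for all large $N$ if*
$$\lim_{N\to\infty}\rho_N^\infty=0\quad\text{and}\quad\lim_{N\to\infty}\rho_N(\omega)=0\ \text{ for every }\omega.\tag{17}$$

**Proof.** We have $\|\Delta(i\omega)^{-1}A_1\|\le a/\delta$ for all $\omega$, and $\|\Delta(i\omega)^{-1}A_1\|\le2a/|\omega|$ for $|\omega|\ge2a$. So (16) implies (12). By Lemma 1, the functions $\rho_N(\omega)/(1+|\omega|)$ extend continuously to $[-\infty,\infty]$. Under (17) they decrease to zero pointwise, hence uniformly by Dini's theorem. ∎

The same quantity $\rho_N$ also obstructs feasibility, for all $G$ and $H$.

**Proposition 3.** *Suppose that $\det(i\omega I-A-\zeta A_1)=0$ for some $\omega\ne0$ and $\zeta\in\mathbb C$ with*
$$|\zeta|\le1,\qquad|\zeta-\hat\mu(i\omega)|\le(1-\kappa(\omega))\sqrt{m_1}\,\rho_N(\omega).$$
*Then the LMIs of order $N$ are infeasible.*

**Proof.** Take $x\ne0$ with $(i\omega I-A-\zeta A_1)x=0$. Let $v=\alpha+(\zeta-\hat\mu(i\omega))\chi$ and $z=v\otimes x$. By Lemma 1, $F_y\xi=\zeta x$, $F_0\xi=i\omega F_1\xi$ and $|v|_\Gamma\le\sqrt{m_1}|\omega|$. The terms containing $W$ cancel, and
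$$\xi^*\Xi\xi=(1-|\zeta|^2)\,x^*Gx+(m_1\omega^2-|v|_\Gamma^2)\,x^*Hx\ge0 .$$
This contradicts (11). ∎

### 3.3 Example 1

Consider the gamma distribution with shape $k$, scale $T$ and gap $h$, as in [12], and take the choice (P). For $0<\lambda<1/T$, Markov's inequality gives $K(r)\le Be^{-\lambda r}$ with $B=e^{\lambda h}(1-\lambda T)^{-k}$.

The Laguerre polynomials $\sqrt\lambda L_j(\lambda r)$ are orthonormal for the weight $e^{-\lambda r}$. Since $L_j^{(l)}(0)=(-1)^l\binom jl$, the polynomial solution of $p'+i\omega p=L_j(\lambda r)$ has $p(0)=(i\omega)^{-1}(1+\lambda/(i\omega))^j$. Summing the squared moduli over $j\le N$ gives
$$\rho_N^2(\omega)\le\frac{B\lambda}{(1+\lambda^2/\omega^2)^{N+1}-1}.$$
By Corollary 1, every system in $\Sigma(a,\delta)$ is certified as soon as
$$N+1>\max\Big\{\frac{16a^2m_1B}{\lambda},\ \frac{\log(1+4a^2m_1B\lambda/\delta^2)}{\log(1+\lambda^2/(4a^2))}\Big\}.$$
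The LMIs of [12] also use the differential equation satisfied by the gamma kernel. We do not claim that (10), (11) improve on them at low orders.

## 4 Exactness of the stability conditions

We need a family of test systems. A scalar equation (1) with complex coefficients will be regarded as a real system with $n=2$. If $\Delta_0$ is the scalar characteristic function, then $\Delta(s)$ is unitarily similar to $\operatorname{diag}\{\Delta_0(s),\overline{\Delta_0(\bar s)}\}$. Coefficient norms and margins are therefore preserved.

**Lemma 2.** *Let $\omega\in\mathbb R$, $\delta>0$ and $\gamma\in\mathbb C$ with $|\gamma|\le1/(2m_1)$. The system with*
$$A=i\omega-\gamma\hat\mu(i\omega)-2\delta,\qquad A_1=\gamma\tag{18}$$
*is stable with margin $\delta$.*

**Proof.** The function $\hat\mu$ is $m_1$-Lipschitz on $\operatorname{Re}s\ge0$. On that half-plane,
$$|\Delta_0(s)|\ge|s-i\omega+2\delta|-\tfrac12|s-i\omega|\ge\tfrac12|s-i\omega+2\delta|\ge\delta.\qquad∎$$

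### 4.1 Polynomial auxiliary functions

Let all moments of $\mu$ be finite. We call $K$ *determinate* if $K(r)\,dr$, carried by $[0,\infty)$, is the only positive measure on $\mathbb R$ with the moments $m_{k+1}/(k+1)$, $k\ge0$. We use two theorems of M. Riesz; see [1, Ch. 2] and [17, Chs. 6, 7].

* **(R1)** If $K$ is determinate, the polynomials are dense in $L^2((1+r^2)K\,dr)$.
* **(R2)** If $K$ is indeterminate, then for each $\varepsilon>0$ there is $C_\varepsilon$ such that $|q(w)|\le C_\varepsilon e^{\varepsilon|w|}\|q\|_K$ for all polynomials $q$ and all $w\in\mathbb C$.

**Theorem 2.** *Let all moments of $\mu$ be finite. The LMIs with the choice (P) are exact if and only if $K$ is determinate. More precisely:*

*(a) If $K$ is determinate, then for all $a,\delta>0$ the LMIs of every sufficiently large order are feasible on the whole class $\Sigma(a,\delta)$.*

*(b) Let $K$ be indeterminate, and let $|\hat\mu(i\omega)|<1$. Suppose that the polynomial $\zeta\mapsto\det(i\omega I-A^\circ-\zeta A_1^\circ)$ vanishes at $\hat\mu(i\omega)$, but not identically. Then $(A^\circ,A_1^\circ)$ has a neighbourhood in which the LMIs of all orders are infeasible. Moreover, some stable system with $n=2$ is certified at no order.*

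**Proof.** (a) By Corollary 1 it suffices to verify (17). This requires approximating a function together with its derivative, which (R1) does not provide directly. We gain the derivative by averaging over dilations.

Denote the norm of $L^2((1+r^2)K\,dr)$ by $\|\cdot\|_+$. For $0<\varepsilon\le1/2$ let
$$(T_\varepsilon q)(r)=\frac1\varepsilon\int_{(1-\varepsilon)r}^rq(u)\,du=\frac r\varepsilon\int_{1-\varepsilon}^1q(tr)\,dt,$$
so that
$$(T_\varepsilon q)'(r)=\frac{q(r)-(1-\varepsilon)q((1-\varepsilon)r)}{\varepsilon}.$$
Since $K$ is nonincreasing, $\|q(t\,\cdot)\|_+^2\le t^{-3}\|q\|_+^2$ for $0<t\le1$. Hence
$$\|T_\varepsilon q\|_K+\|(T_\varepsilon q)'\|_K\le C(\varepsilon)\|q\|_+.\tag{19}$$

Let $f(r)=e^{-i\omega r}$ and $h(r)=(f(r)-1)/r$, so that $|h|\le|\omega|$. By (R1) there are polynomials $q_j$ with $\|q_j-h\|_+\to0$. The polynomials $1+T_\varepsilon q_j$ equal one at the origin. By (19),
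$$\lim_{N\to\infty}\rho_N(\omega)\le\|f_\varepsilon'+i\omega f_\varepsilon\|_K,\qquad f_\varepsilon=1+T_\varepsilon h .$$
As $\varepsilon\to0$, we have pointwise $f_\varepsilon\to f$ and
$$f_\varepsilon'(r)=\frac{f(r)-f((1-\varepsilon)r)}{\varepsilon r}\to f'(r),$$
with $|f_\varepsilon|\le1+|\omega|r$ and $|f_\varepsilon'|\le|\omega|$. Since $f'+i\omega f=0$, dominated convergence gives $\rho_N(\omega)\to0$.

Next choose polynomials $q_j$ converging in $\|\cdot\|_+$ to $-r^{-1}\mathbf 1_{r>\varepsilon}$. Then $\|1+rq_j\|_K\to\|\mathbf 1_{r\le\varepsilon}\|_K\le\sqrt\varepsilon$. Thus $\rho_N^\infty\to0$.

(b) Let $\omega\ne0$, let $p$ be a polynomial, and put $q=p'+i\omega p$. Integrate $(e^{i\omega w}p(w))'=e^{i\omega w}q(w)$ along the ray $w=it\operatorname{sign}\omega$, $t\ge0$. By (R2) with $\varepsilon=|\omega|/2$,
$$|p(0)|\le\int_0^\infty e^{-|\omega|t}|q(it\operatorname{sign}\omega)|\,dt\le\frac{2C_\varepsilon}{|\omega|}\|q\|_K .$$
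Therefore
$$\inf_N\rho_N(\omega)>0\quad\text{for every }\omega\ne0.\tag{20}$$

If $|\hat\mu(i\omega)|<1$, then $\omega\neq0$ and $\kappa(\omega)<1$. So there is a disc centred at $\hat\mu(i\omega)$ whose points satisfy the two inequalities of Proposition 3 for all $N$. By Rouché's theorem, $\det(i\omega I-A-\zeta A_1)$ has a zero in this disc whenever $(A,A_1)$ is close to $(A^\circ,A_1^\circ)$. This proves the first claim.

Compactly supported measures are determinate, so $\mu$ is not a point mass. Hence $|\hat\mu(i\omega)|<1$ for some $\omega$. Take for $(A^\circ,A_1^\circ)$ the system (18) with $\gamma=1/(2m_1)$ and $\delta=0$. Its polynomial in $\zeta$ has degree two and vanishes at $\hat\mu(i\omega)$. For small $\delta>0$, system (18) lies in the neighbourhood just found and is stable by Lemma 2. ∎

**Remark 2.** The two cases resemble Weyl's limit-point and limit-circle alternative. In case (b) the failure is not confined to special examples. If $\mu$ has a density, then $|\hat\mu(i\omega)|<1$ for all $\omega\ne0$. The certified regions then stay away from every point of the stability boundary that has a characteristic root $i\omega\neq0$ which is not an eigenvalue of $A$.

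### 4.2 Exponential auxiliary functions

**Theorem 3.** *If $m_2<\infty$, the LMIs with the choice (E) are exact, and the conclusion of Theorem 2(a) holds for them.*

**Proof.** Let $f\in C^1[0,\infty)$ have compact support and $f(0)=1$. Then $f(r)=P(e^{-r})$ with $P\in C^1[0,1]$ and $P(1)=1$. Approximate $P$ in $C^1[0,1]$ by polynomials with the same value at $1$. This yields functions $p\in\bigcup_N\mathcal U_N$ with $p(0)=1$ such that $p\to f$ and $p'\to f'$ uniformly. Since $K$ is integrable,
$$\lim_N\rho_N(\omega)\le\|f'+i\omega f\|_K,\qquad\lim_N\rho_N^\infty\le\|f\|_K .$$
Fix one such function $f_0$. Take $f(r)=e^{-i\omega r}f_0(\varepsilon r)$ in the first bound and $f(r)=f_0(r/\varepsilon)$ in the second. Letting $\varepsilon\to0$ gives (17). ∎

The price is that these LMIs require more information about $\mu$ than its moments.

### 4.3 Example 2

Let $\log\tau$ be normal with mean $0$ and variance $\log2$, so that $m_k=2^{k^2/2}$. The discrete distribution
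$$\nu(\{2^j\})=Z^{-1}2^{-j^2/2},\quad j\in\mathbb Z,\qquad Z=\sum_{j\in\mathbb Z}2^{-j^2/2}>3,$$
has the same moments [11], as completing the square shows. Put $\zeta=\hat\nu(8\pi i)$. We have $e^{-8\pi i2^j}=1$ for $j\ge-2$, and the remaining atoms have total mass below $1/60$. Thus $|\zeta-1|<1/30$.

Consider the system with
$$A=8\pi i-\zeta,\qquad A_1=1 .$$
The lognormal density is unimodal with maximum $(\pi\log2)^{-1/2}<0.7$. Integration by parts gives $|\hat\mu(s)|\le1.4/|s|$ for $\operatorname{Re}s\ge0$. On this half-plane,
$$\operatorname{Re}\Delta_0(s)\ge\tfrac{29}{30}-\tfrac{1.4}{21}=0.9\quad\text{if }|s|\ge21,\qquad|\Delta_0(s)|\ge8\pi-23>2\quad\text{if }|s|\le21 .$$
So the system is stable with margin $0.9$. With $\nu$ in place of $\mu$ it has the root $8\pi i$.

By Proposition 1, the LMIs with (P) are infeasible at every order. By Theorem 3, those with (E) are feasible at all large orders.

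## 5 The number of moments needed to certify stability

In this section all moments of $\mu$ are finite and we use the choice (P). We compare two numbers, either of which may be infinite:

* $N(a,\delta)$ is the least order at which the LMIs are feasible for all systems in $\Sigma(a,\delta)$.
* $d(a,\delta)$ is the least $d\ge1$ such that all systems in $\Sigma(a,\delta)$ remain stable when $\mu$ is replaced by any probability measure on $[0,\infty)$ with the same $m_1,\dots,m_d$.

No valid test that knows only $A$, $A_1$ and the first $d<d(a,\delta)$ moments can certify the whole class, whatever its computational cost. Proposition 1 gives
$$d(a,\delta)\le2N(a,\delta)+1 .$$

### 5.1 Optimality of the Jensen inequalities

Call $\mu$ *regular* if there are $r_0\ge0$, $b\ge1$ and a positive nonincreasing function $f$ such that
$$d\mu(\tau)\ge f(\tau)\,d\tau\ \text{ on }[r_0,\infty),\qquad\int_{r_0}^\infty\frac{K(b\tau)}{f^2(\tau)}\,d\tau<\infty.\tag{21}$$

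**Theorem 4.** *Let all moments of $\mu$ be finite.*

*(a) The number $d(a,\delta)$ is finite for all $a,\delta>0$ if and only if $\mu$ is the only measure on $[0,\infty)$ with its moments.*

*(b) If $\mu$ is regular, then for every $a>0$ there are $c>0$ and $N_0$ such that, for all sufficiently small $\delta$,*
$$N(a,\delta)\le\max\{N_0,\ d(8ba,c\delta)\}.$$

*Consequently, for regular $\mu$ the LMIs are exact if and only if $\mu$ is the only measure on $[0,\infty)$ with its moments.*

The proof links both numbers to the approximation error
$$E_N(\omega)=\min_{\deg p\le N}\int|e^{-i\omega\tau}-p(\tau)|\,d\mu(\tau).$$

**Lemma 3.** *Let $|\omega|\le a/2$, $N\ge d(a,\delta)$ and $c_a=4m_1+8/a$. Every probability measure $\nu$ on $[0,\infty)$ with the moments $m_1,\dots,m_N$ satisfies $|\hat\nu(i\omega)-\hat\mu(i\omega)|\le c_a\delta$. Moreover, $E_N(\omega)\le2c_a\delta$.*

**Proof.** If the first bound fails, put $\gamma=2\delta/(\hat\nu(i\omega)-\hat\mu(i\omega))$. Then $|\gamma|\le\min\{1/(2m_1),a/4\}$, and system (18) has $A=i\omega-\gamma\hat\nu(i\omega)$. By Lemma 2 it belongs to $\Sigma(a,\delta)$. With $\nu$ in place of $\mu$ it has the root $i\omega$, contradicting $N\ge d(a,\delta)$.

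By the Hahn–Banach theorem there is a complex function $h$ with $|h|\le1$ such that
$$\int\tau^kh\,d\mu=0\quad(0\le k\le N),\qquad\int e^{-i\omega\tau}h\,d\mu=E_N(\omega).$$
Applying the first bound to $\nu=(1+\operatorname{Re}h)\mu$ and to $\nu=(1+\operatorname{Im}h)\mu$ gives the second. ∎

**Lemma 4.** *Let $\mu$ be regular, $\ell=2b$ and $\Omega>0$. There is $C$ such that, for all $N$ and $|\omega|\le\Omega$, some polynomial $q$ of degree at most $N$ satisfies*
$$|v(r)|+|v'(r)|\le\frac{CE_N(\omega)}{f(r_0+1+r/\ell)}\quad(r\ge0),\qquad v(r)=q(r)-e^{-i\omega r/\ell}.\tag{22}$$
*Moreover, $\rho_N(\omega/\ell)\le CE_N(\omega)$.*

**Proof.** Choose a $C^1$ probability density $\phi$ supported in $[r_0,r_0+\min\{1,1/\Omega\}]$. Its Laplace transform satisfies $|\hat\phi(i\omega)|\ge\cos(1/2)$ for $|\omega|\le\Omega$. Let $p$ attain $E_N(\omega)$, and put
$$q(r)=\hat\phi(i\omega)^{-1}\int\phi(\tau-r/\ell)p(\tau)\,d\tau .$$
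This is a polynomial of degree at most $N$, and
$$v(r)=\hat\phi(i\omega)^{-1}\int\phi(\tau-r/\ell)\big(p(\tau)-e^{-i\omega\tau}\big)\,d\tau .$$
On the support of the integrand, $d\tau\le d\mu(\tau)/f(r_0+1+r/\ell)$. Since $\phi$ and $\phi'$ are bounded, (22) follows.

For large $r$ we have $r_0+1+r/\ell\le r/b$. Hence (21) and (22) give
$$\|q'+i(\omega/\ell)q\|_K=\|v'+i(\omega/\ell)v\|_K\le C'E_N(\omega),\qquad|q(0)-1|\le C'E_N(\omega).$$
If $C'E_N(\omega)\le1/2$, the polynomial $q/q(0)$ yields $\rho_N(\omega/\ell)\le2C'E_N(\omega)$. Otherwise, $\rho_N(\omega/\ell)\le\sqrt{m_1}\,\Omega\le2\sqrt{m_1}\,\Omega C'E_N(\omega)$. ∎

**Proof of Theorem 4.** (a) If $\nu\ne\mu$ has the same moments as $\mu$, then $\hat\nu(i\omega)\ne\hat\mu(i\omega)$ for some $\omega\neq0$. By Lemma 3, $d(2|\omega|,\delta)=\infty$ for small $\delta$.

Conversely, suppose that $d(a,\delta)=\infty$. For each $d$ there are a measure $\nu_d$ matching $d$ moments and a system in $\Sigma(a,\delta)$ that has, under $\nu_d$, a root $s_d$ with $\operatorname{Re}s_d\ge0$. Then $|s_d|\le a$ and $|\hat\nu_d(s_d)-\hat\mu(s_d)|\ge\delta/a$. If $\mu$ were determined by its moments on $[0,\infty)$, the method of moments would give $\nu_d\to\mu$ weakly. The functions $\hat\nu_d$ are all $m_1$-Lipschitz, so they would converge to $\hat\mu$ uniformly on compact subsets of $\operatorname{Re}s\ge0$. This is a contradiction.

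(b) Let $N\ge d(4\ell a,c\delta)$. Lemmas 3 and 4, with $\Omega=2\ell a$, give
$$\max_{|\omega|\le2a}\rho_N(\omega)\le Cc\delta,$$
where $C$ depends only on $\mu$ and $a$. For small $c$ this implies the first inequality in (16). If $K$ is determinate, the second inequality holds for all $N\ge N_0(a)$ by the proof of Theorem 2(a), and Corollary 1 applies. If $K$ is indeterminate, the displayed bound contradicts (20) for small $\delta$. Then $d(4\ell a,c\delta)=\infty$, and there is nothing to prove.

By Theorem 2, exactness is equivalent to the finiteness of all $N(a,\delta)$. The last assertion thus follows from (a), (b) and $d\le2N+1$. ∎

### 5.2 Tails of Weibull type

Suppose that on some half-line $[r_0,\infty)$ the measure $\mu$ has a density with
$$e^{-c_1\tau^\beta}\le\frac{d\mu}{d\tau}\le e^{-c_2\tau^\beta},\qquad c_1,c_2,\beta>0.\tag{23}$$
Such a measure is regular, with $f(\tau)=e^{-c_1\tau^\beta}$ and $b$ large. Condition (23) covers Weibull distributions of shape $\beta$, gamma distributions with a gap ($\beta=1$), and normal distributions truncated to a half-line ($\beta=2$).

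**Theorem 5.** *Assume (23) and fix $a>0$. Let $D(\delta)$ denote either $N(a,\delta)$ or $d(a,\delta)$. For all sufficiently small $\delta$, with constants depending only on $\mu$ and $a$:*

| Tail | Growth of $D(\delta)$ |
|---|---|
| $\beta>1$ | $D\asymp\log(1/\delta)/\log\log(1/\delta)$ |
| $1/2<\beta\le1$ | $D\asymp(\log(1/\delta))^{1/(2\beta-1)}$ |
| $\beta=1/2$ | $\log D\asymp\log(1/\delta)$ |
| $\beta<1/2$ | $D=\infty$ |

**Proof.** Since $d\le2N+1$, it suffices to bound $N(a,\delta)$ from above and $d(a,\delta)$ from below. See Appendices A and B. ∎

## 6 Conclusions

For system (1) with finite delay moments, the polynomial Jensen LMIs (10), (11) are exact precisely when the tail of the delay distribution has a determinate moment problem. For regular distributions they use moments as efficiently as any test can, up to constant factors. When moments do not suffice, exponential auxiliary functions restore exactness. Discrete-time systems, matrix-valued kernels and the best constants in Theorem 5 have not been treated here.

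## Appendix A

**Proof of the upper bounds in Theorem 5.** Put $M_j=\int\tau^{j/2}d\mu$. By the Cauchy–Schwarz inequality, the ratios $M_j/M_{j-1}$ are nondecreasing.

**Lemma 5.** *Let $1\le L\le N$ be integers, and put*
$$\varepsilon=\frac{L}{2e^2m_L^{1/L}},\qquad t_*=\frac1e\sum_{k=L+1}^{2N}\frac{M_{k-1}}{M_k}.$$
*If $t_*^2\ge4L(|\omega|+3\varepsilon)^2/\varepsilon$, then $E_N(\omega)\le3(3+|\omega|/\varepsilon)^{1/2}(2/e)^L$.*

**Proof.** Let $\langle h\rangle$ be the distance in $L^1(\mu)$ from $h$ to the polynomials of degree at most $N$. This is a seminorm. The map $\Phi(t)=\cos(t\sqrt\tau)$ is smooth from $\mathbb R$ to $L^1(\mu)$. It satisfies $\langle\Phi^{(j)}(t)\rangle\le M_j$ for all $j$, and $\langle\Phi^{(j)}(0)\rangle=0$ for $j\le2N$.

We first follow Bang [4]. Say that $t$ has *level* $k$ if $\langle\Phi^{(j)}(t)\rangle\le e^{j-k}M_j$ for all $j\ge0$. This bound is automatic for $j\ge k$, so $t=0$ has level $2N$. Let $t$ have level $k$ and let $|u|\le M_{k-1}/(eM_k)$. For $j<k$, Taylor's formula with remainder of order $k-j$ gives
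$$\langle\Phi^{(j)}(t+u)\rangle\le\sum_{l=0}^{k-j}\frac{|u|^l}{l!}e^{j+l-k}M_{j+l}\le e^{j-k}M_j\exp\Big(\frac{e|u|M_k}{M_{k-1}}\Big)\le e^{j-k+1}M_j .$$
Thus $t+u$ has level $k-1$. By induction, $\langle\Phi(t)\rangle\le e^{-L}$ for $|t|\le t_*$.

For $\operatorname{Re}s>0$,
$$e^{-s\tau}=(4\pi s)^{-1/2}\int_{\mathbb R}e^{-t^2/(4s)}\cos(t\sqrt\tau)\,dt .$$
Splitting the integral at $|t|=t_*$ yields
$$\langle e^{-s\tau}\rangle\le\Big(\frac{|s|}{\operatorname{Re}s}\Big)^{1/2}\Big[e^{-L}+\exp\Big(-\frac{t_*^2\operatorname{Re}s}{4|s|^2}\Big)\Big].$$
Let $s_0=i\omega+2\varepsilon$. On the circle $|s-s_0|=\varepsilon$ the right-hand side is at most $B=2(3+|\omega|/\varepsilon)^{1/2}e^{-L}$. Cauchy's formula gives $\langle\tau^je^{-s_0\tau}\rangle\le j!\,\varepsilon^{-j}B$. Finally,
$$\Big|e^{-i\omega\tau}-e^{-s_0\tau}\sum_{j<L}\frac{(2\varepsilon\tau)^j}{j!}\Big|\le\frac{(2\varepsilon\tau)^L}{L!}.$$
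Hence $E_N(\omega)\le2^LB+(2\varepsilon)^Lm_L/L!\le2^LB+e^{-L}$, which implies the claim. ∎

Now assume (23), and let $|\omega|\le2\ell a$. Below, $c$ and $C$ denote positive constants depending only on $\mu$ and $a$. Stirling's formula gives $M_j^{1/j}\asymp j^{1/(2\beta)}$. Since $(M_k/M_{k-1})^k\le M_{2k}/M_k$, it follows that
$$M_{k-1}/M_k\ge ck^{-1/(2\beta)}.$$

*The case $1/2\le\beta\le1$.* Here $\varepsilon\asymp L^{1-1/\beta}$ is bounded, so the hypothesis of Lemma 5 holds if $t_*\ge CL^{1/(2\beta)}$. For $N\ge L$ we have $t_*\ge cN^{1-1/(2\beta)}$ if $\beta>1/2$, and $t_*\ge c\log(N/L)$ if $\beta=1/2$. Therefore $E_N(\omega)\le C\sqrt L\,(2/e)^L$ whenever
$$N\ge CL^{1/(2\beta-1)}\quad(\beta>1/2),\qquad N\ge e^{CL}\quad(\beta=1/2).$$
We take $L$ to be a sufficiently large multiple of $\log(1/\delta)$, rounded up.

*The case $\beta>1$.* The Taylor polynomial gives
$$E_N(\omega)\le\frac{|\omega|^{N+1}m_{N+1}}{(N+1)!}\le\big(CN^{1/\beta-1}\big)^{N+1}.$$
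We take $N$ to be a sufficiently large multiple of $\log(1/\delta)/\log\log(1/\delta)$, rounded up.

In both cases Lemma 4 yields the first inequality in (16) at an order of the size stated in Theorem 5. It also shows that $\rho_N(a)\to0$, so $K$ is determinate by (20). The second inequality in (16) then holds for all $N\ge N_0(a)$, and Corollary 1 completes the proof. ∎

## Appendix B

**Proof of the lower bounds in Theorem 5.** Let $\delta$ be small, and suppose that $N=d(a,\delta)$ is finite. Put $\omega_0=a/(2\ell)$. Lemmas 3 and 4, with $\omega=a/2$, give a polynomial $q$ of degree at most $N$ such that
$$|q(r)-e^{-i\omega_0r}|\le C_1\delta\,e^{C_1r^\beta},\qquad r\ge0.\tag{24}$$

*The case $\beta>1$.* Apply the $(N+1)$st finite difference at the origin, with step $1/(\omega_0(N+1))$. It annihilates $q$, and its nodes lie in $[0,1/\omega_0]$. Hence
$$|1-e^{-i/(N+1)}|^{N+1}\le2^{N+1}C\delta .$$
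Thus $(4(N+1))^{-(N+1)}\le C\delta$, which gives $N\ge c\log(1/\delta)/\log\log(1/\delta)$.

*The case $\beta\le1$.* Define $R$ by $C_1\delta e^{C_1R^\beta}=1/2$, so that $R\asymp(\log(1/\delta))^{1/\beta}$. Let $q_0$ be the polynomial whose coefficients are the real parts of those of $q$. By (24), $q_0(0)\ge1/2$, and $q_0$ alternates in sign at the multiples of $\pi/\omega_0$ in $[0,R]$. It therefore has at least $cR$ zeros in $(0,R)$. For $\beta=1$ this already gives $N\ge c\log(1/\delta)$.

For $\beta<1$ we bound the number of zeros through the growth of $P(u)=q_0(u^2)$. By (24),
$$\log^+|P(u)|\le C(1+|u|^{2\beta}),\qquad u\in\mathbb R .$$
Let $U=N^{1/(2\beta)}$. Chebyshev's bound for a polynomial of degree at most $2N$ outside $[-U,U]$ gives
$$\log^+|P(u)|\le CN+2N\log(2|u|/U),\qquad|u|\ge U .$$
Consequently,
$$J:=\int_1^\infty\frac{\log^+|P(u)|}{u^2}\,du\le C\Big(1+\int_1^Uu^{2\beta-2}du+\frac NU\Big)\le\begin{cases}CN^{1-1/(2\beta)},&\beta>1/2,\\ C(1+\log N),&\beta=1/2,\\ C,&\beta<1/2.\end{cases}\tag{25}$$

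For non-real $w$, the Poisson inequality reads
$$\log|P(w)|\le\frac1\pi\int_{\mathbb R}\frac{|\operatorname{Im}w|\,\log^+|P(u)|}{|u-w|^2}\,du .$$
Take $|w|=Y=2\sqrt R$ and split the integral at $|u|=2Y$. Since $|u-w|\ge|u|/2$ for $|u|\ge2Y$, we obtain
$$\max_{|w|=Y}\log|P(w)|\le C(1+R^\beta+\sqrt R\,J).$$
The polynomial $P$ has at least $cR$ zeros in $|w|\le Y/2$, and $P(0)\ge1/2$. Jensen's formula [16, Ch. 15] gives
$$cR\le C(1+R^\beta+\sqrt R\,J).$$
Because $\beta<1$, for small $\delta$ it follows that
$$J\ge c\sqrt R\ge c(\log(1/\delta))^{1/(2\beta)}.$$
Comparison with (25) gives the stated lower bounds for $1/2\le\beta<1$. For $\beta<1/2$ it gives a contradiction, so $d(a,\delta)=\infty$. ∎
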